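\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\begin{document}

\begin{center}
{\LARGE\bf The limits of tuning parameter selection rules for nuclear norm regularized multivariate linear regression}\\[8pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Summary:} A tuning parameter selection rule for nuclear norm regularized multivariate linear regression (NMLR) returns a number above which the rank of the estimator is guaranteed to be less than a given $i$. We study how well the smallest such number can be computed, in terms of the condition number $\kappa$ of the design. Let $r$ be the smaller dimension of the coefficient matrix. There is a transition when $\kappa-1$ is of order $\sqrt{\log\log r/\log r}$. Below a constant multiple of this level, the rank is monotone in the tuning parameter for every response matrix, and the best rule can be computed to any accuracy in polynomial time. Above another constant multiple, monotonicity can fail and computing the best rule is NP-hard. For every fixed $\kappa>1$, even approximating the best rule within a certain constant factor is NP-hard. This factor grows linearly in $\kappa$. Hence, unless $\mathrm{P}=\mathrm{NP}$, the elementary rule $\kappa\,\sigma_i(X^TY)$ is optimal among polynomial-time rules up to an absolute constant.

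\section{Introduction}

Multivariate linear regression relates $q$ responses to the same $p$ predictors. When both are numerous, as in gene expression studies, the coefficient matrix is often assumed to have low rank. A standard estimator is nuclear norm regularized multivariate linear regression (NMLR); see Yuan et al.\ (2007). Its user often has a rank in mind, but can only set a tuning parameter $\lambda$. One therefore needs to translate ranks into values of $\lambda$.

For an orthogonal design this is easy, because NMLR soft-thresholds the singular values of $X^TY$. It is also easy for the rank penalized estimator of Bunea et al.\ (2011) and the adaptive estimator of Chen et al.\ (2013), which have closed forms. For the nuclear norm penalty with other designs, Bach (2008) studied rank consistency and McRae (2024) bounded the rank under restricted isometry. Both assume a low-rank model. Shang and Kong (2019a, 2019b) looked for guarantees that hold for arbitrary data. Adapting the LASSO screening rules of Wang et al.\ (2015), they constructed numbers $\lambda_i$ such that the rank is less than $i$ for $\lambda>\lambda_i$. They compared their rules PSR, PSRi, PSRfn and PSR+ with one another, but not with the best possible rule. On the negative side, LASSO paths can be exponentially long (Mairal and Yu, 2012), and tuning LASSO to zero validation error is NP-complete (Sharma, 2026). These two constructions use exponentially ill-conditioned designs and rely on the separability of the $\ell_1$ norm. This leaves the following question. \emph{For which designs can the best selection rule for NMLR be computed, and how close to it can an efficient rule come for the others?}

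We answer both parts in terms of the condition number $\kappa$, up to absolute constants. Let $r=\min\{p,q\}$ and
\[
\ell(r)=\sqrt{\log\log r/\log r}\qquad(r\ge3).
\]
There are three main contributions.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item If $\kappa\le1+c_1\ell(r)$, all singular values of the estimator are nonincreasing in $\lambda$. The rank is then constant on consecutive intervals, whose endpoints can be computed to any accuracy in polynomial time.
\item The order $\ell(r)$ is optimal for both statements. Among designs with $\kappa\le1+C_1\ell(r)$, the rank can increase with $\lambda$, and computing the best rule is NP-hard.
\item For each fixed $\kappa>1$, the best rule has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Under the same assumption, the best ratio attainable in polynomial time has exact order $\kappa$.
\end{enumerate}

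The dimension enters because the matrix absolute value is not Lipschitz in the spectral norm (Kato, 1973), although it is Lipschitz in the Schatten norms of exponent $1<s<\infty$ (Davies, 1988; Caspers et al., 2014). For (i) we use a perturbation argument in the style of Meyers (1963), after removing the first-order effect of the design by a congruence. For (ii) we use the function $((1+z)/(1-z))^\mu$, the classical near-extremal for the M.~Riesz inequality (see Pichorides, 1972). The hardness proof uses two more familiar ideas: iterated tent maps in ReLU networks (Telgarsky, 2016), and weak couplings through auxiliary variables, as in the gadgets of Kempe et al.\ (2006).

Section 2 defines selection rules and their ratios. Section 3 states the main results, Section 4 gives an example needed for (iii), and Section 5 concludes. The proofs are in the appendices.

\section{Preliminaries}

Given a nonzero design $X\in\mathbb{R}^{n\times p}$ and responses $Y\in\mathbb{R}^{n\times q}$, NMLR is
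\begin{equation}\label{nmlr}
\min_B\Big\{\tfrac12\|Y-XB\|_F^2+\lambda\|B\|_*\Big\},\qquad\lambda>0 .
\end{equation}
We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\|\cdot\|_2$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $x_+=\max\{x,0\}$. The condition number $\kappa(X)$ is the ratio of the largest to the smallest \emph{nonzero} singular value, so $n<p$ is allowed. The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ refer to positive absolute constants.

Put $S=X^TX$ and $M=X^TY$, and let $\Pi$ be the projection onto the row space of $X$. Every solution satisfies $\Pi B=B$, since otherwise $\Pi B$ has the same fit and a smaller nuclear norm. So replacing $S$ by $S+\|X\|_2^2(I-\Pi)$ changes nothing. From now on $S\succ0$, with condition number $\kappa(X)^2$. We call $(S,M)$ an \emph{instance} and denote its unique solution by $B^*(\lambda)$. The KKT system is
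\begin{equation}\label{kkt}
M=SB+\lambda Z,\qquad Z\in\partial\|B\|_* .
\end{equation}
If $B$ has rank $k$, the second condition means that, in singular bases of $B$,
\begin{equation}\label{blocks}
B=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad
Z=\begin{pmatrix}I_k&0\\0&Z_2\end{pmatrix},\qquad \Sigma\succ0,\quad\|Z_2\|_2\le1 .
\end{equation}

\begin{Lemma}\label{basic}
\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item The solution is Lipschitz in $\lambda$, and $\|S^{-1}\|_2$-Lipschitz in $M$ for the Frobenius norm.
\item For $a,b>0$, the rank for $(aS,bM)$ at $b\lambda$ equals the rank for $(S,M)$ at $\lambda$. Ranks add under direct sums of instances. The scalar instance $(1,b)$ has rank one exactly when $\lambda<b$.
\item From a rational instance one can compute in polynomial time rational $X,Y$ with $X^TX=S$ and $X^TY=M$.
\end{enumerate}
\end{Lemma}

\begin{Definition}
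For $1\le i\le r$ let $\lambda_i^*=\sup\{\lambda>0:\rank B^*(\lambda)\ge i\}$, with $\sup\emptyset=0$. A \emph{selection rule} maps $(X,Y,i)$ to a number $\lambda_i\ge\lambda_i^*$. It has \emph{ratio} $\rho$ on a class of designs if $\lambda_i\le\rho\lambda_i^*$ for every $X$ in the class and all $Y$ and $i$.
\end{Definition}

Thus $\lambda_i^*$ is the best rule. The closed-form PSR sequence of Shang and Kong (2019a, Theorem 3.2) never goes below $\|M\|_2/2$, so its ratio is unbounded even for orthogonal designs. The following elementary bound serves as our benchmark.

\begin{Proposition}\label{svd}
$\sigma_i(M)\le\lambda_i^*\le\kappa(X)\,\sigma_i(M)$. Hence $\kappa(X)\sigma_i(X^TY)$ is a selection rule with ratio $\kappa(X)$.
\end{Proposition}

In complexity statements, the data are rational numbers written in binary.

\section{Tuning parameter selection rules and their limits}

This section locates the transition and then bounds the attainable ratio. The proofs are in Appendix B.

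\subsection{The best rule for nearly orthogonal designs}

\begin{Theorem}[\textbf{Monotonicity}]\label{mono}
There is an absolute constant $c_1>0$ with the following property. If $r\ge3$ and $\kappa(X)\le1+c_1\ell(r)$, then for all $Y$ and $i$ the function $\sigma_i(B^*(\lambda))$ is nonincreasing, and
\[
\tfrac12(\lambda_i^*-\lambda)_+\le\|X\|_2^2\,\sigma_i(B^*(\lambda))\le\tfrac32(\lambda_i^*-\lambda)_+ .
\]
In particular, $\rank B^*(\lambda)=\#\{i:\lambda_i^*>\lambda\}$.
\end{Theorem}

So one solution at $\lambda_0$ determines every positive difference $\lambda_i^*-\lambda_0$ within a factor of three. Repeated solutions give the best rule.

\begin{Corollary}\label{alg}
On the designs of Theorem \ref{mono}, a selection rule with ratio $1+2^{-L}$ can be computed in time polynomial in $L$ and the input length.
\end{Corollary}

\subsection{Loss of monotonicity}

The dependence on $r$ in Theorem \ref{mono} cannot be improved.

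\begin{Theorem}[\textbf{Rank increase}]\label{nonmono}
There is an absolute constant $C_1$ with the following property. For every sufficiently large $r$ there are rational data with $p=q=r$ and $\kappa(X)\le1+C_1\ell(r)$, an integer $k$ and $\delta_0>0$ such that
\[
\rank B^*(\lambda)=k\ \text{ on }[1-\delta_0,1],\qquad \rank B^*(\lambda)=k+1\ \text{ on }(1,1+\delta_0].
\]
\end{Theorem}

Since $\ell(r)\to0$, the only bound on $\kappa(X)$ that gives monotonicity in all dimensions is $\kappa(X)=1$.

\subsection{Hardness of selection}

Between an orthogonal design and the design of Theorem \ref{nonmono} lies one for which a singular value stays at its entry threshold, to first order, as $\lambda$ moves. Weakly coupled copies of it can carry out a computation inside a short interval of tuning parameters.

\begin{Proposition}\label{window}
From a 3-CNF formula one can compute in polynomial time a rational instance with $\|S-I\|_2\le C\ell(r)$, an integer $1\le i\le r$ and a rational $\delta\in(0,1/r)$, where $r$ is at least the size of the formula, such that
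\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item if the formula is satisfiable, $\rank B^*(\lambda)\ge i$ for some $\lambda$ with $|1/\lambda-1|\le\delta$;
\item otherwise, $\rank B^*(\lambda)<i$ for all $\lambda$ with $|1/\lambda-1|\le3\delta$.
\end{enumerate}
\end{Proposition}

\begin{Theorem}[\textbf{NP-hardness}]\label{hard}
For a sufficiently large absolute constant $C_1$, it is NP-hard to decide from $(X,Y,i,\lambda)$ whether $\lambda_i^*>\lambda$, even when $\kappa(X)\le1+C_1\ell(r)$.
\end{Theorem}

For a fixed bound on the condition number, hardness extends to approximate rules.

\begin{Theorem}[\textbf{Optimal ratio}]\label{ratio}
There is an absolute constant $c_2>0$ such that for every fixed $\kappa>1$ some $\rho(\kappa)>\max\{1,c_2\kappa\}$ has the following property. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time selection rule has ratio $\rho(\kappa)$ on the designs with $\kappa(X)\le\kappa$.
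\end{Theorem}

\begin{Remark}\rm
Theorem \ref{ratio} covers rules that solve the primal or dual problem, to polynomially many bits, at polynomially many tuning parameters. In the worst case this work improves on Proposition \ref{svd} by at most a constant factor. The hardness results concern the exact rank, and the reductions use numbers with polynomially many bits. If singular values below a tolerance $\eta$ are ignored, Lemma \ref{basic}(1) allows a grid search whose cost is polynomial in $1/\eta$. We have not optimized the constants, and the examples with $\kappa$ close to $1$ have very large dimension.
\end{Remark}

\section{An example with a long gap}

Say that a rational instance has a \emph{gap of ratio} $\rho>1$ if there are an algebraic number $\bar\lambda>0$ and an integer $j$ such that the rank is less than $j$ on $[\bar\lambda/\rho,\bar\lambda]$ and equals $j$ on some nonempty interval $(\bar\lambda,\bar\lambda')$. The proof of Theorem \ref{ratio} turns every gap into an inapproximability factor. Theorem \ref{nonmono} supplies short gaps. Long gaps occur with only four predictors and two responses. For an integer $K$, let
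\begin{equation}\label{example}
S=\diag(1,2,3,K^2),\qquad
M^T=\begin{pmatrix}1&1&1&K\\[2pt] 40/K&-320/K&360/K&0\end{pmatrix}.
\end{equation}

\begin{Proposition}\label{gap}
For all large $K$, the instance \eqref{example} has $\kappa(X)=K$ and a gap of ratio at least $cK$.
\end{Proposition}

\section{Conclusion}

The rank of NMLR is described by a decreasing, efficiently computable sequence of tuning parameters when $\kappa-1$ is a small multiple of $\sqrt{\log\log r/\log r}$. At a large multiple, this description can fail and the best rule is NP-hard to compute. For fixed $\kappa>1$, the best ratio attainable in polynomial time exceeds $1$ and has order $\kappa$, unless $\mathrm{P}=\mathrm{NP}$. The exact constants at the transition and in the ratio remain open.

\appendix
\section*{Appendix A: Main concepts and the local theory}
\setcounter{section}{1}\setcounter{Lemma}{0}\setcounter{Definition}{0}

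\subsection*{Appendix A1: The proofs of results in Section 2}

\begin{proof}[\textbf{Proof of Lemma \ref{basic}}]
(1) Let $B,B'$ be the solutions for $M,M'$. Monotonicity of the subdifferential in \eqref{kkt} gives $\langle B-B',S(B-B')\rangle\le\langle B-B',M-M'\rangle$, which is the bound in $M$. A KKT pair $(B',Z')$ at $\lambda'$ is also a KKT pair at $\lambda$ for $M+(\lambda-\lambda')Z'$, which gives the bound in $\lambda$.

(2) This is immediate from \eqref{kkt}.

(3) Gaussian elimination gives $S=\sum_jd_jl_jl_j^T$ with rational $l_j$ and $d_j>0$. Write $d_j=ab/b^2$ with positive integers $a,b$, and expand $ab$ in binary. Each power of two is a sum of at most two squares. This gives polynomially many rational rows for $X$. Take $Y=XS^{-1}M$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{svd}}]
If $\rank B^*(\lambda)<i$, then \eqref{kkt} gives $\sigma_i(M)\le\|\lambda Z\|_2\le\lambda$. This proves the lower bound. If the rank is $k\ge i$, the leading $k\times k$ block of $M$ in the bases \eqref{blocks} is
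\[
S_{11}\Sigma+\lambda I=S_{11}^{1/2}\big(S_{11}^{1/2}\Sigma S_{11}^{1/2}+\lambda I\big)S_{11}^{-1/2}.
\]
Its inverse has norm at most $\kappa(X)/\lambda$, so $\sigma_i(M)\ge\lambda/\kappa(X)$.
\end{proof}

\subsection*{Appendix A2: Two matrix inequalities}

Let $\|T\|_{(s)}=(\sum_j\sigma_j(T)^s)^{1/s}$.

\begin{Lemma}\label{ineq}
Let $P_1\succeq0$, $P_2\succ0$ and $2\le s<\infty$. For every $T$ of compatible size,
\[
\text{\rm(1)}\ \ 2\|P_1^{1/2}TP_2^{1/2}\|_{(s)}\le\|P_1T+TP_2\|_{(s)},\qquad
\text{\rm(2)}\ \ \|T\|_{(s)}\le Cs\,\|T+P_1TP_2\|_{(s)} .
\]
\end{Lemma}

\begin{proof}
Part (1) is the arithmetic--geometric mean inequality of Bhatia and Davis (1993). Caspers et al.\ (2014) proved that
\[
\|f(H)-f(H')\|_{(s)}\le C\frac{s^2}{s-1}\|H-H'\|_{(s)}
\]
for all symmetric $H,H'$ and all $1$-Lipschitz $f$. Take $f(x)=x_+$ and $H'=e^{hW}He^{-hW}$ with $W$ skew-symmetric, and let $h\to0$. This gives $\|Wf(H)-f(H)W\|_{(s)}\le Cs\|WH-HW\|_{(s)}$. Now choose $H=\diag(-P_1,P_2^{-1})$, and let $W$ have zero diagonal blocks and upper right block $TP_2$. Both commutators are symmetric with zero diagonal blocks. Their upper right blocks are $T$ and $T+P_1TP_2$, which proves (2).
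\end{proof}

\subsection*{Appendix A3: The local model of the solution path}

We need a quantitative form of first-order sensitivity analysis; see Bonnans and Shapiro (2000) for the general theory.

\begin{Definition}
Let $q\le p$. A \emph{frame} consists of a symmetric $p\times p$ matrix $D$ with spectrum in $[\frac12,2]$ and $q\times q$ matrices $Q=\diag(\alpha_j)$ and $\Lambda=\diag(z_j)$, where $0\le\alpha_j\le3$, $\frac12\le z_j\le1$ and $\alpha_j(1-z_j)=0$. An index $j$ is \emph{active} if $\alpha_j>0$, \emph{inactive} if $z_j<1$, and \emph{critical} otherwise.
\end{Definition}

Put
\[
Z_0=\begin{pmatrix}\Lambda\\0\end{pmatrix}\in\mathbb{R}^{p\times q},\qquad N=I-\Lambda^2=\diag(\nu_j),\qquad G(s)=Z_0^T(sI+D)^{-1}Z_0 .
\]
A symmetric $q\times q$ matrix $\Delta$ with columns $\Delta_j$ is \emph{admissible} if $\Delta_{ij}=0$ whenever $i$ is inactive and $j$ is not active. Its energy is
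\begin{equation}\label{energy}
\E(\Delta)=\sum_j\Delta_j^TG(\alpha_j)\Delta_j+\sum_{i\text{ inactive}}\ \sum_{j\text{ active}}\frac{\nu_i}{\alpha_j}\Delta_{ij}^2\ \ge\ \frac1{20}\|\Delta\|_F^2 .
\end{equation}
Let $\Delta[T]$ be the admissible minimizer of $\E(\Delta)-2\langle T,\Delta\rangle$. By \eqref{energy}, $\|\Delta[I]\|_F=O(\sqrt q)$. Moreover, for two frames with the same $Q$ and $\Lambda$,
\begin{equation}\label{sens}
\|\Delta[I]-\Delta'[I]\|_F\le C\sqrt q\,\max_j\|G(\alpha_j)-G'(\alpha_j)\|_2 .
\end{equation}
For a vector $f$ indexed by the critical indices, $E(f)$ is the diagonal matrix with entries $f_j$ at those indices and zeros elsewhere.

\begin{Lemma}\label{local}
Take a frame with $k$ active indices, a number $|t|\le3$, and vectors $f$, $x\ge0$, $y\ge0$ with $x^Ty=0$. Suppose the critical block of $\Delta=\Delta[tI+E(f+y)]$ is $\diag(x)$. Let
\[
S=D^{-1},\qquad M=Z_0(I+\delta E(f))+SZ_0Q,\qquad\lambda=1/(1+\delta t).
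\]
There is a number $K$, bounded by a fixed polynomial in $q$, $|f|$, $|y|$ and the reciprocal of the least nonzero $\alpha_j$ or $\nu_j$, such that for $0<\delta\le1/K$,
\[
k+\#\{j:x_j>K\delta\}\le\rank B^*(\lambda)\le k+\#\{j:y_j\le K\delta\}.
\]
The same holds if $S$ (kept symmetric) and $M$ are changed by at most $\delta^2$ in Frobenius norm.
\end{Lemma}

\begin{proof}
By Lemma \ref{basic}(2) we may use the tuning parameter $1$ and the data $(1+\delta t)M$. We construct an exact KKT pair for nearby data. Write $\approx$ for equality up to $\delta^2$ times a polynomial as in the statement.

Let $F$ solve $DF+FQ=Z_0\Delta$. Then $L=Z_0^TF$ has columns $G(\alpha_j)\Delta_j$. Put
\[
Z_1=Z_0(tI+E(f))-F,\qquad N_1=-Z_1^TZ_0-Z_0^TZ_1=L+L^T-2\Lambda^2(tI+E(f)).
\]
The optimality of $\Delta$ says that $N_1=2E(y)$ on the principal block of active and critical indices, and that $(N_1)_{ij}=-\nu_i\Delta_{ij}/\alpha_j$ for inactive $i$ and active $j$.

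Define a skew-symmetric $\Theta$ that vanishes within each of the three classes of indices. Set $\Theta_{ij}=\Delta_{ij}/\alpha_j$ if $j$ is active and $i$ is not, and $\Theta_{ij}=-(N_1)_{ij}/\nu_i$ if $i$ is inactive and $j$ is critical. Let $\flat$ denote the block diagonal part with respect to the three classes. Then $\Theta Q-Q\Theta=\Delta-\Delta^\flat$ and $\Theta N-N\Theta=N_1-N_1^\flat$. Therefore
\[
Q'=e^{\delta\Theta}(Q+\delta\Delta^\flat)e^{-\delta\Theta}\approx Q+\delta\Delta,\qquad
N'=e^{\delta\Theta}(N+\delta N_1^\flat)e^{-\delta\Theta}\approx N+\delta N_1 .
\]
For $\delta\le1/K$ both matrices are positive semidefinite, and $Q'N'=0$.

The matrix $\tilde Z=Z_0+\delta Z_1$ satisfies $\tilde Z^T\tilde Z\approx I-N'$, and both sides are at least $I/8$. Hence
\[
Z'=\tilde Z(\tilde Z^T\tilde Z)^{-1/2}(I-N')^{1/2}\approx\tilde Z .
\]
This $Z'$ is a contraction and is isometric on the range of $Q'$. So $B'=Z'Q'$ satisfies $Z'\in\partial\|B'\|_*$. Using $E(f)Q=0$ and the equation for $F$, we get $B'+DZ'\approx(1+\delta t)DM$, that is, $SB'+Z'\approx(1+\delta t)M$. This remains true after the permitted change of data. By Lemma \ref{basic}(1), the true KKT pair satisfies $B\approx B'$ and $Z\approx Z'$.

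The singular values of $B'$ include $k$ numbers close to the positive $\alpha_j$, and the numbers $\delta x_j$. Those of $Z'$ include numbers close to the inactive $z_j$, and the numbers $\sqrt{1-2\delta y_j}$. By \eqref{blocks}, $\rank B$ is at most the number of unit singular values of $Z$. Weyl's inequality now gives both bounds.
\end{proof}

A frame with exactly one critical index $j$ is called a \emph{switch}. Its \emph{speed} is $\varsigma=\Delta[I]_{jj}$. Completing the square gives
\begin{equation}\label{reduced}
\min\{\E(\Delta)-2t\tr\Delta:\ \Delta_{jj}=x\}=a(x-t\varsigma)^2+\text{a term free of }x,
\end{equation}
where $a=\min\{\E(\Delta):\Delta_{jj}=1\}\in[\frac1{20},2]$.

\section*{Appendix B: The proofs of results in Sections 3 and 4}
\setcounter{section}{2}\setcounter{Lemma}{0}

\begin{proof}[\textbf{Proof of Theorem \ref{mono}}]
Rescale so that $\|X\|_2=1$. Then $(1-\eps)I\preceq S\preceq I$ with $\eps=2c_1\ell(r)$, which is small if $c_1$ is. By Lemma \ref{basic}(1), $B=B^*(\lambda)$, $Z$ and all $\sigma_i(B)$ are differentiable at almost every $\lambda$. Fix such a point with rank $k\ge1$. Use the bases \eqref{blocks}, and let a dot denote $-d/d\lambda$.

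We use two standard first-order expansions of singular values. First, if $k<r$ then $\sigma_{k+1}(B+h\dot B)=|h|\,\|\dot B_{22}\|_2+o(h)$, so differentiability forces $\dot B_{22}=0$. Second, for $i\le k$ we have $\dot\sigma_i=u^T\dot B_{11}u$ for some unit eigenvector $u$ of $\Sigma$.

\smallskip\noindent\underline{Step 1}: the linearized equations. Put $Q=\Sigma/\lambda$, $F=\lambda\dot Z$, $\Omega=-F_{11}$ and $\Psi=\dot B_{21}$. From \eqref{kkt},
\begin{equation}\label{lin}
S\dot B+F=Z .
\end{equation}
For each unit vector $v$, the function $v^TZ_{11}v$ attains its maximum $1$ at our point. Hence $\Omega$ is skew-symmetric. The matrices $B^TZ$ and $BZ^T$ are symmetric along the path. Differentiating them shows that $\dot B_{11}+\Omega Q$ is symmetric and that
\[
\dot B_{12}=\Psi^TZ_2+QF_{12},\qquad \Psi=Z_2\dot B_{12}^T+F_{21}Q .
\]
Block $12$ of \eqref{lin} is $F_{12}=-S_{11}\dot B_{12}$, so $\dot B_{12}^T=Z_2^T\Psi(I+S_{11}Q)^{-1}$. Let
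\[
N=I-Z_2Z_2^T,\qquad R=(Q+S_{11}^{-1})^{-1}.
\]
Then $0\preceq N\preceq I$, $0\prec R\preceq I$ and $Q^{-1}-R=(Q+QS_{11}Q)^{-1}\succ0$. Thus $F_{21}=\Psi R+N\Psi(Q^{-1}-R)$. Blocks $21$ and $11$ of \eqref{lin} become
\begin{gather}
S_{22}\Psi+\Psi R+N\Psi(Q^{-1}-R)=-S_{21}\dot B_{11},\label{b21}\\
\dot B_{11}=S_{11}^{-1}(I+\Omega-S_{12}\Psi).\label{b11}
\end{gather}
The symmetry of $\dot B_{11}+\Omega Q$ now reads $R^{-1}\Omega+\Omega R^{-1}=T-T^T$, where $T=S_{11}^{-1}S_{12}\Psi$. Fix $s\ge2$ and let $\psi=k^{1/s}+\|\Psi\|_{(s)}$. By Lemma \ref{ineq}(1) and \eqref{b11},
\begin{equation}\label{om}
\|\Omega\|_{(s)}\le C\eps\psi,\qquad\|\dot B_{11}\|_{(s)}\le C(k^{1/s}+\eps\psi).
\end{equation}

\noindent\underline{Step 2}: comparison with an orthogonal design. Let $R_0=(I+Q)^{-1}$, so that $\|R-R_0\|_2\le C\eps$. Put $P=Q^2+2Q$ and $\Upsilon=\Psi Q^{-1}R_0$. Replacing $S_{22}$ by $I$ and $R$ by $R_0$ in \eqref{b21} gives
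\[
N\Upsilon+\Upsilon P=\Xi,\qquad\|\Xi\|_{(s)}\le C\eps\psi .
\]
If $Qu=\alpha u$, then $\Psi u=\alpha(\alpha+1)(N+\alpha(\alpha+2)I)^{-1}\Xi u$. Also
\[
\Psi(I-R_0)=\Upsilon Q^2=\Xi\,Q^2P^{-1}-N^{1/2}\big(N^{1/2}\Upsilon P^{1/2}\big)Q^2P^{-3/2},
\]
where $Q^2P^{-1}$ and $Q^2P^{-3/2}$ are contractions. With Lemma \ref{ineq}(1), we obtain
\begin{equation}\label{gain}
|\Psi u|\le C\eps\psi,\qquad\|\Psi(I-R)\|_{(s)}\le C\eps\psi .
\end{equation}

\noindent\underline{Step 3}: removal of the first-order term. With $A=(I+S_{22})/2$,
\[
S_{22}\Psi+\Psi R=A\Psi(I+R)+\tfrac12(S_{22}-I)\Psi(I-R).
\]
By \eqref{b21}, \eqref{om} and \eqref{gain},
\[
\|A\Psi(I+R)+N\Psi(Q^{-1}-R)\|_{(s)}\le C(\eps k^{1/s}+\eps^2\psi).
\]
Multiply the matrix inside the norm by $A^{-1/2}$ on the left and by $(I+R)^{-1/2}$ on the right. It becomes $\Phi+P_1\Phi P_2$, with $\Phi=A^{1/2}\Psi(I+R)^{1/2}$, $P_1\succeq0$ and $P_2\succ0$. Lemma \ref{ineq}(2) gives an absolute constant $C'$ such that
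\[
\psi\le k^{1/s}+C's(\eps k^{1/s}+\eps^2\psi).
\]
Choosing $s=1/(2C'\eps^2)\ge2$, we get $\psi\le3r^{2C'\eps^2}/\eps$.

\smallskip\noindent\underline{Step 4}: the slopes. Since $u^T\Omega u=0$, equations \eqref{b11}--\eqref{gain} give, for $i\le k$,
\[
\dot\sigma_i=u^TS_{11}^{-1}u+u^T(S_{11}^{-1}-I)\Omega u-u^TS_{11}^{-1}S_{12}\Psi u
=1+O(\eps+\eps^2\psi)=1+O\big(\eps\,r^{2C'\eps^2}\big).
\]
For small $c_1$ we have $r^{2C'\eps^2}\le(\log r)^{1/4}$. The product $\ell(r)(\log r)^{1/4}$ is bounded, so decreasing $c_1$ gives $\frac12\le\dot\sigma_i\le\frac32$. At a point of differentiability where $\sigma_i=0$, we have $\dot\sigma_i=0$. The Lipschitz function $\sigma_i(B^*(\lambda))$ is therefore nonincreasing. Integrating from $\lambda$ to $\lambda_i^*$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{alg}}]
The proximal gradient map with step $1/\|S\|_2$ contracts by the factor $1-\kappa(X)^{-2}\le\frac12$. Thus $\|X\|_2^2\sigma_i(B^*(\lambda))$ can be computed within $\eta$ in time polynomial in the input length and $\log(1/\eta)$. If the computed value exceeds $\eta$, then $\lambda_i^*>\lambda$. Otherwise $\lambda_i^*\le\lambda+4\eta$ by Theorem \ref{mono}. Bisection therefore locates $\lambda_i^*$ within $O(\eta)$. If $\rank M<i$, then $\lambda_i^*=0$. Otherwise $\lambda_i^*\ge\sigma_i(M)$, which is at worst exponentially small in a polynomial of the input length. So additive accuracy gives the required ratio.
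\end{proof}

The next lemma is the basis of all the negative results.

\begin{Lemma}\label{switch}
There is an absolute constant $C_0$ with the following property. Let $d$ be a sufficiently large power of $4$, and let $\eps=C_0\ell(d)$. In time polynomial in $d$ one can compute a rational switch with $p=q=3d$, $\|D-I\|_2\le3\eps$, all $\alpha_j<1$, and speed at most $-1$.
\end{Lemma}

\begin{proof}
\underline{Step 1}: a model problem. Let $S_0$ consist of $3\times3$ blocks of size $d$, equal to $I$ on the diagonal and to $\eps I$ off it. Its eigenvalues are $1+2\eps$ and $1-\eps$. Let $\mathcal L$ be the space of lower triangular $d\times d$ matrices, and let $V$ be an orthogonal matrix, chosen in Step 2. Consider
\begin{equation}\label{model}
\min\big\{\tr(\Delta S_0\Delta)-2\tr\Delta\big\}\quad\text{over symmetric }
\Delta=\begin{pmatrix}P_1&H^T&0\\H&P_2&J^T\\0&J&0\end{pmatrix},\quad J\in V^T\mathcal L .
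\end{equation}
Write $T_{\rm s}$ and $T_{\rm a}$ for the symmetric and skew-symmetric parts of $T$. The objective equals
\begin{align*}
&\|P_1\|_F^2+\|P_2\|_F^2+2\|H\|_F^2+2\|J\|_F^2-2\tr(P_1+P_2)\\
&\qquad+2\eps\big(\langle P_1+P_2+J_{\rm s},H_{\rm s}\rangle+\langle P_2,J_{\rm s}\rangle-\langle H_{\rm a},J_{\rm a}\rangle\big).
\end{align*}
For fixed $J$ it is minimized by
\[
P_1=I-\eps H_{\rm s},\quad P_2=I-\eps(H_{\rm s}+J_{\rm s}),\quad H_{\rm a}=\frac\eps2J_{\rm a},\quad
H_{\rm s}=-\frac{2\eps I+\eps(1-\eps)J_{\rm s}}{2(1-\eps^2)} .
\]
Hence
\begin{equation}\label{p1}
P_1=\frac{1}{1-\eps^2}I+\frac{\eps^2}{2(1+\eps)}J_{\rm s},
\end{equation}
and $J$ minimizes over $V^T\mathcal L$ the function
\begin{equation}\label{jprob}
a\|J_{\rm s}\|_F^2+b\|J_{\rm a}\|_F^2+\frac{2(b-a)}{\eps}\tr J,\qquad b=2-\frac{\eps^2}2,\quad b-a=\frac{\eps^2}{1+\eps}.
\end{equation}

\noindent\underline{Step 2}: an approximate minimizer. Define $\gamma\in(0,\pi/4)$ by $\tan(\pi/4+\gamma)=\sqrt{b/a}$, and let $\mu=2\gamma/\pi$. Then $\mu\asymp\eps^2$, so $\mu\le\frac14$ for large $d$. Let $U$ be the signed shift, given by $U\be_j=\be_{j+1}$ for $j<d$ and $U\be_d=-\be_1$. Its eigenvalues are $e^{\mathrm i\theta}$, where $\theta$ runs over the odd multiples of $\pi/d$ in $(-\pi,\pi)$. Put
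\[
w(z)=\Big(\frac{1+z}{1-z}\Big)^\mu,\qquad\text{so that}\qquad w(e^{\mathrm i\theta})=|\cot(\theta/2)|^\mu e^{\mathrm i\gamma\operatorname{sgn}\theta}.
\]
Let $W=w(U)$, and let $V$ be the function of $U$ with eigenvalues $e^{\mathrm i(\pi/4)\operatorname{sgn}\theta}$. Both are real, and $V$ is orthogonal. Define $J^0=(\sqrt2/\eps)V^T(I-\sqrt{b/a}\,W)$. Then
\begin{equation}\label{rh}
aJ^0_{\rm s}+bJ^0_{\rm a}+\frac{b-a}{\eps}I=\frac{\sqrt2\,b}{\eps}V^T(I-W^T).
\end{equation}
Indeed, all these matrices are functions of $U$, so it suffices to compare real and imaginary parts of eigenvalues. The terms without $W$ agree. The remaining terms agree because
\[
a\sqrt{b/a}\,\cos(\pi/4-\gamma)=b\cos(\pi/4+\gamma),\qquad\sqrt{b/a}\,\sin(\pi/4-\gamma)=\sin(\pi/4+\gamma).
\]

Next we show that $W-I$ is nearly strictly lower triangular. Cauchy's formula for $(w(z)-1)/z$, with the contour moved onto the real cuts $|z|\ge1$, gives
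\[
w(z)=1+\frac{\sin\pi\mu}{\pi}\int_{-1}^1\frac{z}{1-hz}\Big(\frac{1+h}{1-h}\Big)^\mu dh .
\]
Since $U^d=-I$, we have $U(I-hU)^{-1}=(1+h^d)^{-1}\sum_{m=1}^dh^{m-1}U^m$. So $W=I+\sum_{m=1}^dw_mU^m$ with
\[
|w_m|\le C\int_0^1h^{m-1}(1-h)^{-1/4}dh\le Cm^{-3/4}.
\]
The matrix $U^m$ has exactly $m$ nonzero entries on or above the diagonal, and their positions are disjoint for different $m$. Thus $W=I+W_1+W_2$, where $W_1$ is strictly lower triangular and $\|W_2\|_F^2=\sum_mmw_m^2\le C\sqrt d$.

It follows that $J^0$ is within $Cd^{1/4}/\eps$ of $V^T\mathcal L$. The left side of \eqref{rh} is half the gradient of \eqref{jprob} at $J^0$, and the right side is within $Cd^{1/4}/\eps$ of $(V^T\mathcal L)^\perp$. Since $1\le a\le b\le2$, the minimizer satisfies
\[
\|J-J^0\|_F\le Cd^{1/4}/\eps .
\]

The eigenvalue of $J^0_{\rm s}$ at $\theta$ is at most $(1-|\cot(\theta/2)|^\mu)/\eps$. There are $\sqrt d$ values of $\theta$ with $|\theta|<\pi/\sqrt d$, and for them $|\cot(\theta/2)|\ge\sqrt d/\pi$. Averaging over the corresponding invariant subspace shows that the least eigenvalue of $J_{\rm s}$ is at most $(C-(\sqrt d/\pi)^\mu)/\eps$. For large $C_0$ we have $d^{\mu/2}\ge\log d$. Since $\eps\log d\to\infty$, \eqref{p1} shows that $P_1$ has an eigenvalue at most $-3$ when $d$ is large.

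\smallskip\noindent\underline{Step 3}: from the model to a frame. Rotate the third block of coordinates by $V$, so that the block $32$ in \eqref{model} ranges over $\mathcal L$. Rotate the first block so that $(P_1)_{11}\le-2$. Let $D$ be the inverse of the rotated $S_0$; then $\|D-I\|_2\le2\eps$. Let $\tau=d^{-2}$, and assign the indices as follows.
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item In the first block, the first index is critical and the others are active with $\alpha=\tau^{2d+2}$.
\item In the second block, the $j$th index is active with $\alpha=\tau^{2j}$.
\item In the third block, the $i$th index is inactive with $z=1-\tau^{2i+1}$.
\end{itemize}
The matrices allowed in \eqref{model} are admissible, and $\|G(\alpha_j)-D^{-1}\|_2=O(\tau)$ for all $j$. The weights $\nu_i/\alpha_j$ in \eqref{energy} are at most $2\tau$ at positions allowed in \eqref{model}, and at least $1/\tau$ at forbidden positions.

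We have $\E(\Delta[I])=\tr\Delta[I]=O(d)$, so the forbidden part of $\Delta[I]$ has Frobenius norm $O(\sqrt{d\tau})$. The allowed part then satisfies the optimality equations of \eqref{model} up to $O(\sqrt{d\tau})$. By strong convexity, $\Delta[I]$ is within $O(d^{-1/2})$ of the solution of \eqref{model}. Hence the speed is at most $-2+O(d^{-1/2})$.

By \eqref{sens}, this bound survives replacing $D$ by a rational symmetric matrix at distance at most $1/d$. Such a matrix can be computed in polynomial time, since all the preceding steps are needed only to inverse polynomial accuracy.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{nonmono}}]
Let $d$ be the largest power of $4$ with $3d\le r$. Take the switch of Lemma \ref{switch}, with $k$ active indices and speed $\varsigma<0$. Put $S=D^{-1}$ and $M=Z_0+SZ_0Q$. At $\lambda=1$ the solution is $Z_0Q$, which has rank $k$. By \eqref{reduced}, the hypothesis of Lemma \ref{local} holds with $f=0$ whenever $y=a(x-t\varsigma)$, $x,y\ge0$ and $xy=0$. Take $(t,x,y)=(1,0,a|\varsigma|)$ and $(t,x,y)=(-1,|\varsigma|,0)$. For all small $\delta$, the rank is $k$ at $1/(1+\delta)$ and $k+1$ at $1/(1-\delta)$. Finally, add scalar instances $(1,0)$ to reach dimension $r$, and use Lemma \ref{basic}(3).
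\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{window}}]
We may assume that the formula is large. Call a number \emph{moderate} if its absolute value is at most $2$ raised to a fixed polynomial in the size of the formula.

\smallskip\noindent\underline{Step 1}: a network. Suppose there are $n_0$ variables. For real $t$, put $s_1=t$ and $s_{j+1}=2|s_j|-1$. Give the $j$th variable the value $s_j$ and its negation the value $-s_j$. Define
\[
\phi(t)=2^{n_0+1}\min_{\text{clauses}}\ \max_{\text{literals}}(\text{value of the literal})-1 .
\]
If the formula is unsatisfiable, then $\phi\le-1$ everywhere. If it is satisfiable, set $s_{n_0+1}=0$ and $s_j=\pm(1+s_{j+1})/2$, with the signs of a satisfying assignment. Both $|s_j|$ and $1-|s_j|$ are at least $(1-|s_{j+1}|)/2$, so $|s_j|\ge2^{-n_0}$ for $j\le n_0$. Hence $\phi(t)\ge1$ at $t=s_1\in[-1,1]$.

Use the identities $|s|=s_++(-s)_+$ and $\max\{s,s'\}=s+(s'-s)_+$. For $|t|\le3$ they express $\phi$ as an affine function of the positive parts of polynomially many units
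\begin{equation}\label{net}
\pi_0=t+\beta_0,\qquad\pi_g=\beta_g+\sum_{h<g}w_{gh}(\pi_h)_+ ,
\end{equation}
with $\beta_0=3$ and moderate integer coefficients. Let $m_0$ be the number of units; we may assume it is at least the size of the formula. Append $m_0+1$ \emph{output} units with $\pi_g=\phi(t)$. The units are now $g=0,\dots,m$, where $m=2m_0$.

\smallskip\noindent\underline{Step 2}: an uncoupled frame. Let $d$ be a power of $4$ in $[m,4m)$. Let $D^\circ$ and $\eps$ belong to the switch of Lemma \ref{switch}. The new frame has the following indices.
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item For $g\ge1$, a group $\mathcal I_g$ that copies the indices of the switch, with their $\alpha_j$ and $z_j$. The group $\mathcal I_0$ is a single critical index. The critical index of $\mathcal I_g$ is called $j_g$.
\item For each $g$, an active index $l_g$ with $\alpha_{l_g}=1+g/m$.
\item One active index $o$ with $\alpha_o=3$.
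\end{itemize}
Let $D_1$ be block diagonal, equal to $(1-\theta)D^\circ+\theta I$ on each $\mathcal I_g$ with $g\ge1$ and to the identity elsewhere. Here $\theta\in[0,1]$. Let $L$ be the number of distinct values of $\alpha_j$, and put $\xi=1/(Ld)$ and $\varrho_k=1+k\xi$ for $1\le k\le L$. For symmetric matrices with $\|W_k-\xi I\|_2\le\xi/2$, let
\[
D=\begin{pmatrix}D_1&W_1^{1/2}&\cdots&W_L^{1/2}\\W_1^{1/2}&\varrho_1I\\\vdots&&\ddots\\W_L^{1/2}&&&\varrho_LI\end{pmatrix}.
\]
Then $\|D-I\|_2\le3\eps+O(d^{-1/2})\le4\eps$. Since $r=q\asymp d^2$, this is $O(\ell(r))$. The Schur complement formula gives
\begin{equation}\label{schur}
\Lambda G(s)^{-1}\Lambda=sI+D_1-\sum_{k=1}^L\frac{W_k}{s+\varrho_k}.
\end{equation}

First take $W_k=\xi I$ for all $k$, and call the resulting function $G^0$. The frame is then a direct sum, and each $\mathcal I_g$ is the index set of a switch. Consider the common speed of the switches with $g\ge1$. At $\theta=0$ it is at most $-1+O(d^{-1/2})$, by \eqref{sens}. At $\theta=1$ the matrices $G^0(s)$ are diagonal, so the speed is $1/G^0(0)_{j_gj_g}>0$. Fix a value of $\theta$ at which the speed is zero.

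The Cauchy matrix with entries $1/(\alpha+\varrho_k)$, where $\alpha$ runs over the distinct $\alpha_j$, is invertible. It is rational of polynomial length, so its inverse has moderate norm. By \eqref{schur}, there is a small $\eta>0$ with $1/\eta$ moderate such that the following holds. For each distinct $\alpha$, we may independently prescribe any symmetric $G(\alpha)$ within spectral distance $\eta$ of $G^0(\alpha)$, and then solve for $W_k$ in the permitted range.

\smallskip\noindent\underline{Step 3}: the couplings. For a symmetric matrix $\Gamma$ with $\|\Gamma\|_2\le\eta$, prescribe
\begin{align*}
G(0)&=G^0(0)+\eta\sum_g(\be_{j_g}\be_{l_g}^T+\be_{l_g}\be_{j_g}^T),\\
G(\alpha_{l_g})&=G^0(\alpha_{l_g})+\eta(\be_{j_g}\be_o^T+\be_o\be_{j_g}^T),\\
G(\alpha_o)&=G^0(\alpha_o)+\sum_{g,h}\Gamma_{gh}\be_{l_g}\be_{l_h}^T,
\end{align*}
and $G=G^0$ at all other $\alpha_j$. Mark the following positions of a $q\times q$ matrix:
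\begin{itemize}[topsep=2pt,itemsep=0pt]
\item in a column $j\in\mathcal I_g$, the rows $\mathcal I_g\cup\{l_g\}$;
\item in column $l_g$, the rows $\mathcal I_g\cup\{l_g,o\}$;
\item in column $o$, the rows $\{l_0,\dots,l_m,o\}$.
\end{itemize}
This set of positions is symmetric and contains the diagonal. For every $j$, the matrix $G(\alpha_j)$ has no nonzero entry joining a marked row of column $j$ to an unmarked one. So $\E(\Delta)$ is the sum of the energies of the marked and unmarked parts of $\Delta$. For diagonal $T$, the matrix $\Delta[T]$ therefore vanishes at unmarked positions. In particular, its critical block is diagonal.

On marked matrices, put $x_g=\Delta_{j_gj_g}$, $u_g=\Delta_{j_gl_g}$ and $v_g=\Delta_{l_go}$. The energy for $G^0$ is a sum of separate quadratic forms in the blocks $\mathcal I_g\times\mathcal I_g$, in the vectors $(\Delta_{jl_g})_{j\in\mathcal I_g}$, in the $v_g$, and in the remaining diagonal entries. The couplings add exactly
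\[
2\eta\,x^Tu+2\eta\,u^Tv+v^T\Gamma v .
\]
Inactive columns add nothing here, because they vanish in the critical rows.

Minimize $\E(\Delta)-2t\tr\Delta$ over all entries other than $x,u,v$. By \eqref{reduced} and the choice of $\theta$, the result is, up to a term free of $x,u,v$,
\[
x^TA_1x+u^TA_2u+v^T(A_3+\Gamma)v+2\eta\,x^Tu+2\eta\,u^Tv-2tx_0 .
\]
The matrices $A_1,A_2,A_3$ are diagonal. Their diagonal entries are bounded below by \eqref{energy}, and bounded above by an absolute constant, as one sees by setting the other entries of $\Delta$ to zero. Minimizing over $u$ and $v$ leaves $x^THx-2tx_0$, where
\[
H=A_1-\eta^2\big(A_2-\eta^2(A_3+\Gamma)^{-1}\big)^{-1}\succ0 .
\]
For $\Gamma=0$ this is a diagonal matrix $H^0=\diag(\chi_g)$ with $\chi_g\asymp1$. Solving for $\Gamma$ gives
\[
\Gamma=\eta^2\big(A_2-\eta^2(A_1-H)^{-1}\big)^{-1}-A_3 .
\]
If $\|H-H^0\|_2\le\eta^6$, then $A_2-\eta^2(A_1-H)^{-1}=\eta^2A_3^{-1}+O(\eta^4)$, so $\|\Gamma\|_2=O(\eta^2)\le\eta$. Thus every symmetric $H$ within $\eta^6$ of $H^0$ can be realized.

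\smallskip\noindent\underline{Step 4}: running the network. For a small $\omega>0$, set
\[
H_{gg}=\chi_g,\qquad H_{gh}=H_{hg}=-\chi_g\,\omega^{g-h}w_{gh}\quad(h<g),\qquad f_g=\chi_g\,\omega^g\beta_g/\chi_0 .
\]
A moderate value of $1/\omega$ ensures that $\|H-H^0\|_2\le\eta^6$. For $|t|\le3$, let $x$ minimize $x^THx-2(f+t\be_0)^Tx$ over $x\ge0$, and put $y=Hx-f-t\be_0$. Then $y\ge0$ and $x^Ty=0$. By Step 3, the critical block of $\Delta[tI+E(f+y)]$ is $\diag(x)$.

Write $x_g=\omega^g\hat x_g/\chi_0$, $y_g=\chi_g\omega^g\hat y_g/\chi_0$ and $\hat\pi_g=\hat x_g-\hat y_g$. Then $\hat x_g=(\hat\pi_g)_+$ and
\[
\hat\pi_g=t\,1_{\{g=0\}}+\beta_g+\sum_{h<g}w_{gh}(\hat\pi_h)_+ +\sum_{h>g}\frac{\chi_h}{\chi_g}\omega^{2(h-g)}w_{hg}(\hat\pi_h)_+ .
\]
Compare this with \eqref{net} by induction on $g$. There is a moderate $K_1$, independent of $\omega$, such that $\|\hat\pi-\pi\|_\infty\le K_1\omega^2\|\hat\pi\|_\infty$ and $\|\pi\|_\infty\le K_1$. So a moderate value of $1/\omega$ gives $\|\hat\pi-\pi\|_\infty\le\frac12$. Every output unit then has $x_g\ge c\,\omega^m$ if $\phi(t)\ge1$, and $y_g\ge c\,\omega^m$ if $\phi(t)\le-1$.

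The number $K$ of Lemma \ref{local} is moderate, uniformly in $|t|\le3$. Choose a rational $\delta<1/r$ with $1/\delta$ moderate and $K\delta<c\,\omega^m$. Let $i$ be the number of active indices plus $m_0+1$. Lemma \ref{local} gives both assertions of the proposition.

It remains to compute the instance. The speed in Step 2 can be evaluated exactly at rational $\theta$. So bisection approximates one of its zeros to any polynomial number of bits. The choices of $\eta$, $\omega$ and $\delta$ can be made independently of $\theta$. The instance is obtained from $\theta$ by a bounded number of successive stages of matrix products, inversions and square roots, each with a moderate Lipschitz constant. A rational instance within $\delta^2$ of it can therefore be computed in polynomial time, and Lemma \ref{local} permits this error.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{hard}}]
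Take the instance of Proposition \ref{window}, with smaller dimension $r_0$. Add $r_0$ copies of the scalar instance $(1,\lambda_+)$, where $\lambda_+=1/(1-2\delta)$, and let $i'=i+r_0$. For $\lambda\ge\lambda_+$ the total rank is at most $r_0<i'$. For $\lambda<\lambda_+$ the scalar instances contribute exactly $r_0$. Hence $\lambda^*_{i'}\ge1/(1+\delta)$ if the formula is satisfiable, and $\lambda^*_{i'}\le1/(1+3\delta)$ otherwise. The condition number is $1+O(\ell(2r_0))$. Lemma \ref{basic}(3) supplies $X$ and $Y$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{gap}}]
Let $v=(\cos\varphi,\sin\varphi)^T$, and let $v^\perp$ be a unit vector orthogonal to it. By \eqref{kkt}, a matrix $\sigma uv^T$ with $\sigma>0$ and $|u|=1$ is the solution exactly when $Mv=(\sigma S+\lambda I)u$, $u^TMv^\perp=0$ and $|Mv^\perp|\le\lambda$. Put $\beta=\lambda/\sigma$. The solution has rank one exactly when there are $\beta>0$ and a unit eigenvector $v$ of $T=M^T(S+\beta I)^{-1}M$ such that
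\begin{equation}\label{rankone}
|Mv^\perp|\le\lambda=\beta\,|(S+\beta I)^{-1}Mv| .
\end{equation}
For $0<\beta\le3$ and large $K$ we have $1\le T_{11}\le3$, $T_{22}=O(K^{-2})$ and
\[
T_{12}=\frac{40}K\Big(\frac1{1+\beta}-\frac8{2+\beta}+\frac9{3+\beta}\Big)=\frac{80\beta^2}{K(1+\beta)(2+\beta)(3+\beta)} .
\]
The eigenvector condition is $\tan2\varphi=2T_{12}/(T_{11}-T_{22})$.

Its solution with $|\varphi|<\pi/4$ is continuous in $\beta$ and satisfies $\varphi=O(\beta^2/K)$. For this solution, the left side of \eqref{rankone} is $O(\beta^2+1/K)$ and the right side is of order $\beta$. Hence the rank is one on an interval $[C/K,c]$, with $c<1$.

Now take $\lambda=1$. The solution is nonzero, because $\|M\|_2>1$. Suppose it has rank one. The last coordinate of $Mv^\perp$ gives $K|\sin\varphi|\le1$. The equality in \eqref{rankone} then gives
\[
\sum_{j=1}^3\Big(\frac{\beta}{j+\beta}\Big)^2+\Big(\frac{\beta K}{K^2+\beta}\Big)^2=1+o(1)\qquad(K\to\infty).
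\]
The sum over $j$ increases with $\beta$. It exceeds $1.1$ at $\beta=3$ and is below $0.9$ at $\beta=2$. So $2<\beta<3$. In this range $T_{12}\ge8/(3K)$ and $T_{11}\le2$. Thus $\tan2\varphi\ge8/(3K)$, which contradicts $K|\sin\varphi|\le1$ for large $K$. So the rank at $\lambda=1$ is two.

The set of $\lambda$ where the rank is two is open, and it is semialgebraic over $\mathbb{Q}$. It is therefore a finite union of open intervals with algebraic endpoints. The first of them to the right of $c$ gives the required gap.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ratio}}]
Fix $\kappa>1$. We first choose a fixed rational instance with $\kappa(X)<\kappa$ and a gap of ratio $\rho>\max\{1,c_2\kappa\}$. If $\kappa$ exceeds a large absolute constant, Proposition \ref{gap} provides it. For the remaining $\kappa$, Theorem \ref{nonmono} provides it, once $c_2$ is small enough. Let $\bar\lambda$, $\bar\lambda'$ and $j$ describe the gap, and let $\bar r$ be the smaller dimension of this instance.

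Given a formula, take the instance of Proposition \ref{window}, with smaller dimension $r_0$. Put $\lambda_+=1/(1-2\delta)$. Since $\bar\lambda$ is a fixed algebraic number, we can rescale the matrix $M$ of the gap instance by a rational factor, in polynomial time, so that
\[
\frac1{1+3\delta}<\bar\lambda<\frac1{1+\delta}.
\]
For large formulas we then have $\bar\lambda'>\lambda_+$. Form the direct sum of the instance of Proposition \ref{window}, $r_0$ copies of the gap instance, and $r_1=r_0+r_0\bar r$ copies of $(1,\lambda_+)$. By Lemma \ref{basic}(2), we may rescale the matrix $S$ of each summand so that its spectrum lies in $[1,\kappa^2]$, without changing any rank. Let $i'=i+r_0j+r_1$.

\smallskip\noindent\underline{Case 1}: $\lambda\ge\lambda_+$. The scalar instances have rank zero, so the total rank is at most $r_1<i'$.

\noindent\underline{Case 2}: $\bar\lambda/\rho\le\lambda\le\bar\lambda$. The total rank is at most $r_0+r_0(j-1)+r_1<i'$.

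\noindent\underline{Case 3}: $\bar\lambda<\lambda<\lambda_+$. The total rank is at least $i'$ exactly when the first summand has rank at least $i$.

\smallskip
Thus $\lambda^*_{i'}\ge1/(1+\delta)$ if the formula is satisfiable, and $\rho\lambda^*_{i'}\le\bar\lambda<1/(1+\delta)$ otherwise. Comparing the output of a rule of ratio $\rho$ with $1/(1+\delta)$ would decide satisfiability.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bach, F. (2008). Consistency of trace norm minimization. \emph{J. Mach. Learn. Res.} 9, 1019--1048.
\item Bhatia, R. and Davis, C. (1993). More matrix forms of the arithmetic-geometric mean inequality. \emph{SIAM J. Matrix Anal. Appl.} 14, 132--136.
\item Bonnans, J. F. and Shapiro, A. (2000). \emph{Perturbation Analysis of Optimization Problems}. Springer.
\item Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 1282--1309.
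\item Caspers, M., Montgomery-Smith, S., Potapov, D. and Sukochev, F. (2014). The best constants for operator Lipschitz functions on Schatten classes. \emph{J. Funct. Anal.} 267, 3557--3579.
\item Chen, K., Dong, H. and Chan, K.-S. (2013). Reduced rank regression via adaptive nuclear norm penalization. \emph{Biometrika} 100, 901--920.
\item Davies, E. B. (1988). Lipschitz continuity of functions of operators in the Schatten classes. \emph{J. London Math. Soc.} 37, 148--157.
\item Kato, T. (1973). Continuity of the map $S\to|S|$ for linear operators. \emph{Proc. Japan Acad.} 49, 157--160.
\item Kempe, J., Kitaev, A. and Regev, O. (2006). The complexity of the local Hamiltonian problem. \emph{SIAM J. Comput.} 35, 1070--1097.
\item Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. \emph{Proc. ICML}.
\item McRae, A. D. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.
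\item Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa} 17, 189--206.
\item Pichorides, S. K. (1972). On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. \emph{Studia Math.} 44, 165--179.
\item Shang, P. and Kong, L. (2019a). Tuning parameter selection rules for nuclear norm regularized multivariate linear regression. arXiv:1901.06478.
\item Shang, P. and Kong, L. (2019b). Regularization parameter selection for low rank matrix recovery. arXiv:1909.06960.
\item Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
\item Telgarsky, M. (2016). Benefits of depth in neural networks. \emph{Proc. COLT}.
\item Wang, J., Wonka, P. and Ye, J. (2015). Lasso screening rules via dual polytope projection. \emph{J. Mach. Learn. Res.} 16, 1063--1101.
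\item Yuan, M., Ekici, A., Lu, Z. and Monteiro, R. (2007). Dimension reduction and coefficient estimation in multivariate linear regression. \emph{J. R. Stat. Soc. B} 69, 329--346.
\end{list}

\end{document}
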